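# Deriving the Rate of the Radon Transform Estimator Directly

Claude

*Autonomous unpublished manuscript*

**Abstract**

Random coefficients describe populations whose members respond differently to the same regressors. For the linear model with $d$ coefficients that are independent of the regressors, Hoderlein, Klemelä and Mammen showed that their Radon transform estimator of the coefficient density has integrated squared error $O_P(n^{-2s/(2s+2d-1)})$ on bounded sets. We give a short, self-contained proof of this theorem. We assume that the coefficient density has Sobolev smoothness $s$, and that the density of the regressor directions is bounded away from zero and is estimated from the regressors with uniform error $O_P(n^{-s/(2s+2d-1)})$. Kernel and bandwidth are as in the original theorem. In a Gaussian weighted norm, the variance and the effect of estimating the design density both follow from one elementary inequality, applied in dimension one and in dimension $d$. The proof does not use the Radon transform. It also drops the original requirements that both densities be bounded, and that the coefficient density have bounded support and an integrable Fourier transform.

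**Keywords:** Random Coefficient Model, Inverse Problems, Estimated Design Density, Gram Matrix.

## 1 Introduction

Two households facing the same change in prices seldom adjust their spending by the same amount. The linear random coefficient model expresses this by giving each unit its own vector of marginal effects,

$$Y_j=\beta_j^TX_j,\qquad j=1,\dots,n. \tag{1}$$

The response $Y_j\in\mathbf R$ and the regressors $X_j\in\mathbf R^d$ are observed. The coefficients $\beta_j\in\mathbf R^d$ are latent and independent of the regressors, and the object of interest is their density $f_\beta$.

Hoderlein, Klemelä and Mammen (2010), henceforth HKM, estimate $f_\beta$ by a weighted average of kernels, called the Radon transform estimator. Each weight is the reciprocal of an estimate of the density of the direction $X_j/\|X_j\|$. Their main result, Theorem 1, gives the rate of the integrated squared error on bounded sets, provided that $f_\beta$ is Sobolev smooth and the design density is bounded below and estimated well enough. The purpose of this paper is to prove that theorem by a shorter route. (Statement and equation numbers attributed to HKM refer to their manuscript of June 17, 2008.)

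The delicate feature of the estimator is that every weight depends on the entire design, so the summands are dependent. HKM treat this by a pointwise analysis, which uses integrability of the Fourier transform of $f_\beta$. A separate variance calculation uses a uniform bound on the Radon transform of $f_\beta$.

We replace both steps by one calculation in which the argument of the density is integrated out first, against a Gaussian weight. The inner product of two summands then becomes an integral over pairs of frequencies with kernel $\exp(-\|\omega-\omega'\|^2/2)$. For a summand paired with itself, the frequencies lie on a single line, and this yields the variance. For two different summands, the frequencies fill $\mathbf R^d$ after averaging over the directions, and this yields the bound $\int f_\beta^2$. Both bounds hold for the absolute values of the entries of the conditional Gram matrix, so it does not matter how the weights depend on the design.

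Nonparametric inference in model (1) goes back to Beran and Hall (1992), Beran, Feuerverger and Hall (1996) and Feuerverger and Vardi (2000). The later work known to us changes the estimator, the loss or the sampling scheme. Dunker, Eckle, Proksch and Schmidt-Hieber (2019) construct tests and estimate the design density from a second sample. Holzmann and Meister (2020) obtain pointwise rates for an intercept and one slope, with spacings as weights. Like us, they work with Fourier inversion in polar coordinates and condition on the design. Brenner Miguel and Steck (2023) bound the pointwise risk of a related kernel estimator in tomography, where no design density is estimated. Tang and Yu (2026) use the HKM estimator in dynamic panels.

The closest argument to ours is that of HKM, from which we keep the comparison with the estimator that knows the design density and the Plancherel bound for the bias. The Gaussian device is also classical. Gaussian weights turn integrated squared Fourier sums into explicit double sums in Epps and Pulley (1983). Discarding phases under a weight with nonnegative Fourier transform is the idea of the majorant principle, see Montgomery (1994, Chapter 7). Our contribution is to apply these ideas to the estimated weights, so that only the $L_2$ norm of $f_\beta$ enters.

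Section 2 defines the estimator. Section 3 states the theorem and compares its conditions with those of HKM, and Section 4 concludes. The complete proof is in the appendix.

## 2 The Model and the Estimator

Write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_2$ for the norm of $L_2(\mathbf R^d)$. Let $\mu$ be surface measure on the unit sphere $\mathbf S_{d-1}$, which is counting measure if $d=1$. We suppose that $X_j\neq0$ almost surely and put

$$S_j=X_j/\|X_j\|,\qquad U_j=Y_j/\|X_j\|=S_j^T\beta_j .$$

The direction $S_j$ is assumed to have a density $f_S$ with respect to $\mu$, which we call the design density.

The kernel has a bandwidth $h>0$ and an order $0<r\le\infty$. Let $L(t)=(1-t^r)I_{[0,1]}(t)$ for finite $r$, and $L=I_{[0,1]}$ for $r=\infty$. Define

$$K_h(u)=\int_{\mathbf R}e^{-itu}k(t)\,dt,\qquad k(t)=\tfrac12(2\pi)^{-d}|t|^{d-1}L(h|t|). \tag{2}$$

Since $k$ is real and even, $K_h$ is real. Given an estimator $\hat f_S$ of $f_S$, the Radon transform estimator of HKM is

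$$\hat f_\beta(b)=\frac1n\sum_{j=1}^n\frac{K_h(S_j^Tb-U_j)}{\hat f_S(S_j)},\qquad b\in\mathbf R^d. \tag{3}$$

We set $1/0=0$, so that (3) is always defined. Under the conditions below, this convention is needed only with probability tending to zero.

## 3 Large Sample Behavior of the Estimator

### 3.1 The Rate of Convergence

Let $\varphi(\omega)=\mathbb E\exp(i\omega^T\beta_1)$ be the Fourier transform of $f_\beta$. Smoothness of order $s>0$ is measured by

$$\rho_s^2=(2\pi)^{-d}\int_{\mathbf R^d}\|\omega\|^{2s}|\varphi(\omega)|^2\,d\omega .$$

We work under four conditions.

**(A1)** The sequences $(X_j)$ and $(\beta_j)$ are i.i.d. and independent of each other.

**(A2)** $\rho_s<\infty$ for some $s>0$.

**(A3)** The estimator $\hat f_S$ is computed from $X_1,\dots,X_n$, and

$$\sup_{\xi\in\mathbf S_{d-1}}|\hat f_S(\xi)-f_S(\xi)|=O_P\big(n^{-s/(2s+2d-1)}\big).$$

**(A4)** There is a finite constant $C_S>0$ with $f_S\ge C_S^{-1}$ on $\mathbf S_{d-1}$.

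Conditions (A1) and (A4) are those of HKM, while (A2) and (A3) are weaker than theirs. HKM also require that $f_\beta$ be bounded with bounded support, that $\varphi$ be integrable, and that $f_S$ be bounded. They have $o_P$ in place of $O_P$ in (A3). The first clause of (A3) spells out what is meant by an estimator of the design density. It holds for the estimator (9) of HKM, and their proof relies on it too, since it treats the weights as fixed given the design.

Because $|\varphi|\le1$, condition (A2) implies that $\varphi$ is square integrable. Hence $\|f_\beta\|_2<\infty$.

**Theorem 1** *Suppose that (A1)–(A4) hold, that $s\le r\le\infty$, and that $h\asymp n^{-1/(2s+2d-1)}$. Then, for every bounded Borel set $B\subset\mathbf R^d$,*

$$\int_B\big|\hat f_\beta(b)-f_\beta(b)\big|^2\,db=O_P\big(n^{-2s/(2s+2d-1)}\big).$$

The proof is in the appendix.

**Remark 1** Theorem 1 contains Theorem 1 of HKM. It also covers coefficient densities that their conditions exclude. Mixtures of finitely many nondegenerate normal densities satisfy (A2) for every $s$, and the uniform density on a cube satisfies it for $s<1/2$.

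**Remark 2** In their Remark 3, HKM remove the integrability of $\varphi$ by demanding the faster rate $o_P(n^{-(s+d/2)/(2s+2d-1)})$ of $\hat f_S$. For the integrated squared error, Theorem 1 shows that the faster rate is unnecessary.

### 3.2 The Role of Condition (A4)

Condition (A4) makes $1/f_S$ integrable over the sphere, and it converts the absolute error in (A3) into a relative error. It is restrictive when the model has an intercept, because the directions then lie in a half sphere. Even after the signs of the observations are randomized, (A4) requires heavy tailed regressors, see Dunker et al. (2019). Holzmann and Meister (2020) study lighter tails for $d=2$.

## 4 Summary and Outlook

Under (A1)–(A4), the rate of the Radon transform estimator follows from a bias bound and from bounds on the diagonal and off-diagonal entries of a Gram matrix. The only tools are polar coordinates, Plancherel's theorem and the inequality $2xy\le x^2+y^2$. We have not treated the minimax lower bound mentioned by HKM, their pointwise limit theorem, or their trimmed estimator. Since the Gram matrix bound allows arbitrary bounded weights computed from the design, it may also be useful for other weighting schemes.

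## Appendix: Proofs

### A Preliminary Lemma

Let $\gamma$ be the standard normal distribution on $\mathbf R^d$. For real functions put $\langle u,v\rangle=\int uv\,d\gamma$ and $\|u\|_\gamma^2=\langle u,u\rangle$. The density of $\gamma$ is at most one, and on a bounded set $B$ it is at least some $c_B>0$. Thus

$$c_B\int_Bu^2\le\|u\|_\gamma^2\le\|u\|_2^2. \tag{4}$$

By (2), the summands of (3) with the true design density in place of $\hat f_S$ are

$$Z_j(b)=\frac{K_h(S_j^Tb-U_j)}{f_S(S_j)}=\int_{\mathbf R}e^{itU_j}e^{-itS_j^Tb}\,\nu_j(dt),\qquad \nu_j(dt)=\frac{k(t)\,dt}{f_S(S_j)} .$$

The measures $\nu_j$ are nonnegative and, for fixed $h$, have uniformly bounded mass. This justifies the changes in the order of integration below. Write $\mathcal X=(X_1,\dots,X_n)$. By (A1), the $U_j$ are independent given $\mathcal X$, with $\mathbb E(e^{itU_j}\mid\mathcal X)=\varphi(tS_j)$.

We use two elementary facts. First, for bounded measurable $g$, polar coordinates give

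$$\mathbb E\int_{\mathbf R}g(tS_j)\,\nu_j(dt)=\int_{\mathbf S_{d-1}}\int_{\mathbf R}g(t\xi)k(t)\,dt\,d\mu(\xi)=(2\pi)^{-d}\int_{\mathbf R^d}g(\omega)L(h\|\omega\|)\,d\omega. \tag{5}$$

The factor $\frac12$ in $k$ accounts for the two signs of $t$. Second, for measurable $g\ge0$ on $\mathbf R^m$, the inequality $2g(x)g(y)\le g(x)^2+g(y)^2$ gives

$$\iint g(x)g(y)\,e^{-\|x-y\|^2/2}\,dx\,dy\le(2\pi)^{m/2}\int g^2. \tag{6}$$

**Lemma 2** *Suppose that (A1), (A2) and (A4) hold and that $s\le r\le\infty$. Put $J=\int f_S^{-1}\,d\mu<\infty$. Then, for every $h>0$,*

*(a)* $\ \|\mathbb EZ_1-f_\beta\|_\gamma^2\le\rho_s^2h^{2s}$,

*(b)* $\ \mathbb E\|Z_1\|_\gamma^2\le Jh^{1-2d}$,

*(c)* $\ \mathbb E\big|\mathbb E(\langle Z_j,Z_l\rangle\mid\mathcal X)\big|\le\|f_\beta\|_2^2$ *for $j\ne l$.*

*Proof.* For (a), condition on $\mathcal X$ and apply (5) to get

$$\mathbb EZ_1(b)=(2\pi)^{-d}\int e^{-i\omega^Tb}\varphi(\omega)L(h\|\omega\|)\,d\omega .$$

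Since $r\ge s$, we have $0\le1-L(t)\le t^s$ for all $t\ge0$. By (4) and Plancherel's theorem,

$$\|\mathbb EZ_1-f_\beta\|_\gamma^2\le(2\pi)^{-d}\int\big(1-L(h\|\omega\|)\big)^2|\varphi(\omega)|^2\,d\omega\le\rho_s^2h^{2s}.$$

For (b) and (c), note that $Z_l$ equals its complex conjugate and that $\gamma$ has characteristic function $e^{-\|\omega\|^2/2}$. Hence, for all $j$ and $l$,

$$\langle Z_j,Z_l\rangle=\iint e^{itU_j-it'U_l}\,e^{-\|tS_j-t'S_l\|^2/2}\,\nu_j(dt)\,\nu_l(dt'). \tag{7}$$

If $j=l=1$, the Gaussian factor is $e^{-(t-t')^2/2}$. So (6) with $m=1$ yields

$$\|Z_1\|_\gamma^2\le f_S(S_1)^{-2}\sqrt{2\pi}\int k^2\le f_S(S_1)^{-2}h^{1-2d},$$

because $0\le k\le h^{1-d}/(4\pi)$ and $k$ vanishes outside $[-1/h,1/h]$. As $\mathbb Ef_S(S_1)^{-2}=J$, this proves (b).

If $j\ne l$, taking the conditional expectation in (7) replaces $e^{itU_j-it'U_l}$ by $\varphi(tS_j)\overline{\varphi(t'S_l)}$. Take absolute values inside the integral, apply (5) to each of the independent directions $S_j$ and $S_l$, and use $L\le1$. This gives

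$$\mathbb E\big|\mathbb E(\langle Z_j,Z_l\rangle\mid\mathcal X)\big|\le(2\pi)^{-2d}\iint|\varphi(\omega)|\,|\varphi(\omega')|\,e^{-\|\omega-\omega'\|^2/2}\,d\omega\,d\omega'.$$

By (6) with $m=d$, the right side is at most $(2\pi)^{-3d/2}\int|\varphi|^2=(2\pi)^{-d/2}\|f_\beta\|_2^2$. This proves (c). □

### Proof of Theorem 1

Let $\delta=\max_{j\le n}|f_S(S_j)/\hat f_S(S_j)-1|$, and write $f_S(S_j)/\hat f_S(S_j)=1+\delta a_j$, with $a_j=0$ if $\delta=0$. The $a_j$ are functions of $\mathcal X$ with $|a_j|\le1$, and

$$\hat f_\beta-f_\beta=(\bar f-f_\beta)+\delta\,T,\qquad \bar f=\frac1n\sum_{j=1}^nZ_j,\qquad T=\frac1n\sum_{j=1}^na_jZ_j. \tag{8}$$

Put $v=J/(nh^{2d-1})$. The choice of $h$ gives $v=O(h^{2s})$. Since the $Z_j$ are i.i.d., parts (a) and (b) of Lemma 2 show that

$$\mathbb E\|\bar f-f_\beta\|_\gamma^2\le\|\mathbb EZ_1-f_\beta\|_\gamma^2+\frac1n\mathbb E\|Z_1\|_\gamma^2\le\rho_s^2h^{2s}+v=O(h^{2s}).$$

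Expanding the square, conditioning on $\mathcal X$, and using (b) for $j=l$ and (c) for $j\neq l$, we get

$$\mathbb E\|T\|_\gamma^2=\frac1{n^2}\sum_{j,l=1}^n\mathbb E\Big[a_ja_l\,\mathbb E(\langle Z_j,Z_l\rangle\mid\mathcal X)\Big]\le v+\|f_\beta\|_2^2=O(1).$$

Finally, by (A3) and (A4), with probability tending to one we have $\hat f_S\ge1/(2C_S)$ on the whole sphere. On this event $\delta\le2C_S\sup|\hat f_S-f_S|$, so $\delta=O_P(h^s)$.

Markov's inequality and (8) now give $\|\hat f_\beta-f_\beta\|_\gamma=O_P(h^s)$. The theorem follows from (4), since $h^{2s}\asymp n^{-2s/(2s+2d-1)}$. □
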